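# Kirszbraun's theorem under pointwise convex constraints and the extension of nonexpansive cutters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a nonexpansive cutter given on a subset of a real Hilbert space extends to a nonexpansive cutter on the whole space. To answer this, we characterize the pointwise convex constraints under which Kirszbraun's theorem remains true. Let $\Phi$ assign a nonempty closed convex subset of a Hilbert space $H_2$ to every point of a Hilbert space $H_1$. We prove that every partial nonexpansive selection of $\Phi$ extends to a nonexpansive selection on $H_1$ if and only if $\Phi$ is nonexpansive for the Hausdorff distance and its graph contains the midpoint of any two of its points $(x,y)$, $(x',y')$ with $\|y-y'\|=\|x-x'\|$. We deduce that a nonexpansive cutter with a fixed point, defined on a closed convex set, extends with the same fixed point set. We also obtain exact interpolation conditions on weakly compact sets, and results for Lipschitz relaxed cutters and for extensions that stay close to a given mapping.

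**MSC:** 47H09; 47H04; 54C20; 54C65

**Keywords:** cutters; nonexpansive mappings; Kirszbraun's theorem; Lipschitz selections; fixed point sets

## 1 Introduction

In 1934, Kirszbraun [1] proved that a nonexpansive mapping from a subset of one Euclidean space into another has a nonexpansive extension to the whole space. Valentine [2] treated Hilbert spaces, and Minty [3] placed the result in a common framework with the extension of monotone operators. For a recent survey, see [4]. Firmly nonexpansive and averaged operators inherit the extension property, and explicit extensions were constructed by Bauschke and Wang [5] and Azagra *et al.* [6].

It is harder to preserve two properties at once. Ryu *et al.* [7] found finite monotone Lipschitz data that have no monotone extension with the same Lipschitz constant. Aoyama [8] constructed quasi-nonexpansive extensions, without control of a Lipschitz constant. The work closest to ours is that of Ciosmak [9], who studied nonexpansive extensions that preserve the uniform distance to a given mapping $v:\mathbb R^n\to\mathbb R^m$. For $m\ge2$, he showed that they always exist exactly when $v$ is affine and nonexpansive. For set-valued mappings on metric spaces with finite-dimensional compact convex values, Fefferman and Shvartsman [10] proved a finiteness principle for Lipschitz selections. There the number of test points and the loss in the Lipschitz constant depend on the dimension.

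Ansari *et al.* [11] proposed an algorithm for split hierarchical variational inequality problems in which one of the feasible sets is the fixed point set of a *nonexpansive cutter*, that is, a nonexpansive operator $T$ with

$$\langle x-Tx,\,p-Tx\rangle\le0\quad\text{for all }x\text{ and all }p\in\operatorname{Fix}(T).\tag{1}$$

They stressed that such an operator need not be strongly nonexpansive. In particular, it need not be averaged. Their algorithm requires $T$ on the whole space, while their examples prescribe it on a closed convex subset. This suggests the following problem, which we have not found in the literature.

*Cutter extension problem.* Does a nonexpansive cutter on a subset extend to a nonexpansive cutter on the whole space, and can its fixed point set be preserved?

Once the fixed point set is prescribed, (1) confines $Tx$ to a closed convex set depending on $x$. We therefore consider a more general problem. Let $H_1$ and $H_2$ be real Hilbert spaces, and let $\Phi:H_1\to2^{H_2}$ have nonempty closed convex values. A *selection of $\Phi$ on $D\subseteq H_1$* is a mapping $u:D\to H_2$ with $u(x)\in\Phi(x)$ for all $x\in D$. We say that $\Phi$ has the *extension property* if every nonexpansive selection on every subset extends to a nonexpansive selection on $H_1$.

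*Selection extension problem.* Which mappings $\Phi$ have the extension property?

In this paper, we show that they are exactly those satisfying the following conditions (Theorem 3.1):

- **(A)** $d(y,\Phi(x'))\le\|x-x'\|$ for all $x,x'\in H_1$ and $y\in\Phi(x)$;
- **(B)** if $y\in\Phi(x)$, $y'\in\Phi(x')$ and $\|y-y'\|=\|x-x'\|$, then $\frac{y+y'}2\in\Phi\big(\frac{x+x'}2\big)$.

Thus it suffices to test two-point data, in every dimension and with no loss in the Lipschitz constant. The graph of $\Phi$ need not be convex, and for cutters it generally is not. We then answer the cutter extension problem on closed convex sets and on weakly compact sets (Theorem 3.4), and show that extension can fail on other closed sets. Further applications concern Lipschitz relaxed cutters (Theorem 3.2) and a quantitative form of Ciosmak's theorem which admits nonaffine mappings (Theorem 3.5).

## 2 Preliminaries

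Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. We write $d(y,C)$ for the distance from $y$ to $C$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. The graph of $\Phi$ is $G(\Phi)=\{(x,y):y\in\Phi(x)\}$.

**Definition 2.1** Let $D\subseteq H$, let $F\subseteq H$ be nonempty, and let $\rho>0$. An operator $T:D\to H$ is called:

(a) a *$\rho$-relaxed cutter relative to $F$* if
$$\|x-Tx\|^2\le\rho\langle x-Tx,\,x-p\rangle\quad\text{for all }x\in D,\ p\in F;\tag{2}$$

(b) a *cutter relative to $F$* if (2) holds with $\rho=1$;

(c) a *cutter* if $\operatorname{Fix}(T)\ne\emptyset$ and $T$ is a cutter relative to $\operatorname{Fix}(T)$.

**Remark 2.1** Inequality (2) forces $F\cap D\subseteq\operatorname{Fix}(T)$, and it is equivalent to
$$\|Tx-p\|^2\le\|x-p\|^2-\Big(\frac2\rho-1\Big)\|x-Tx\|^2.\tag{3}$$
For $F=\operatorname{Fix}(T)$, the cases $\rho=1$, $\rho=2$ and $\rho>2$ give cutters, quasi-nonexpansive operators and demicontractive operators, respectively.

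**Example 2.1** On $\mathbb R$, let $Tx=\max\{0,1-|x-2|\}$. Then $T$ is nonexpansive, $\operatorname{Fix}(T)=\{0\}$, and $Tx$ lies between $0$ and $x$. Hence $T$ is a cutter. Since $T2=1$ and $T3=0$, it is neither averaged nor strongly nonexpansive.

**Example 2.2** The usual extension $TP_D$ need not be a cutter. Let $D=\{(s,t)\in\mathbb R^2:0\le t\le s\}$ and $T(s,t)=(s,0)$. Then $T:D\to D$ is a nonexpansive cutter. However, $TP_D(0,2)=(1,0)$, which violates (1) for $p=(0,0)$.

The next two lemmas are standard; see [12].

**Lemma 2.1** *Let $C\subseteq H$ be nonempty, closed and convex.*

(a) *The operators $P_C$ and $2P_C-I$ are nonexpansive, and $P_C$ is a cutter. In particular,*
$$\|P_Cx-c\|^2\le\|x-c\|^2-\|x-P_Cx\|^2\quad\text{for all }x\in H,\ c\in C.$$

(b) *If $\|y-y_i\|\le\frac12\|y_1-y_2\|$ for $i=1,2$, then $y=\frac12(y_1+y_2)$.*

**Lemma 2.2** (Demiclosedness principle) *If $N:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Nx_n\to0$, then $Nx=x$.*

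For $z=(x,y)$ and $z'=(x',y')$ in $H_1\times H_2$, put
$$[z,z']=\langle x,x'\rangle-\langle y,y'\rangle,\qquad q(z)=[z,z].$$
A set is the graph of a nonexpansive mapping exactly when $q(z-z')\ge0$ for all its points $z,z'$.

Let $\Delta_m=\{\lambda\in[0,1]^m:\sum_i\lambda_i=1\}$. Given points $z_i=(x_i,y_i)$, $1\le i\le m$, and $\lambda\in\Delta_m$, we write
$$z_\lambda=(x_\lambda,y_\lambda)=\sum_i\lambda_iz_i,\qquad \delta_\lambda=\sum_{i<j}\lambda_i\lambda_j\,q(z_i-z_j),\qquad Q_\lambda(z)=\sum_i\lambda_i\,q(z-z_i).$$
The variance identity, applied in each coordinate, gives
$$Q_\lambda(z)=q(z-z_\lambda)+\delta_\lambda.\tag{4}$$

**Lemma 2.3** *Let $\Phi:H_1\to2^{H_2}$ have nonempty closed convex values and satisfy* (A) *and* (B).

(a) *For each $c\in H_2$, the mapping $x\mapsto P_{\Phi(x)}c$ is continuous.*

(b) *If $z,z'\in G(\Phi)$ and $q(z-z')=0$, then the segment joining $z$ and $z'$ lies in $G(\Phi)$.*

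*Proof* (a) Let $\varepsilon_n=\|x_n-x\|\to0$. Put $y=P_{\Phi(x)}c$, $y_n=P_{\Phi(x_n)}c$ and $y_n'=P_{\Phi(x)}y_n$. By (A), we have $\|y_n-y_n'\|\le\varepsilon_n$ and $\|c-y_n\|\le\|c-y\|+\varepsilon_n$. Lemma 2.1(a) yields
$$\|y_n'-y\|^2\le\|c-y_n'\|^2-\|c-y\|^2\le(\|c-y\|+2\varepsilon_n)^2-\|c-y\|^2\to0.$$
Hence $y_n\to y$.

(b) By repeated use of (B), the dyadic points of the segment lie in $G(\Phi)$. The graph is closed, by (A) and the closedness of the values. □

## 3 Constraints and extension results

We begin with the selection extension problem.

**Theorem 3.1** *Let $\Phi:H_1\to2^{H_2}$ have nonempty closed convex values. The following statements are equivalent:*

(i) *$\Phi$ has the extension property;*

(ii) *every nonexpansive selection on a set of at most two points extends, as a nonexpansive selection, to any one further point;*

(iii) *$\Phi$ satisfies* (A) *and* (B).

*Proof* Clearly (i) implies (ii). Assume (ii). Extending the selection $x\mapsto y$ to $x'$ gives (A). Condition (B) is trivial if $x=x'$. Otherwise, extend the selection $x\mapsto y$, $x'\mapsto y'$ to $\frac12(x+x')$ and apply Lemma 2.1(b). Thus (iii) holds.

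Now assume (iii). Let $z_i=(x_i,y_i)\in G(\Phi)$, $1\le i\le m$, satisfy $q(z_i-z_j)\ge0$ for all $i,j$. We claim that, for every $\lambda\in\Delta_m$,
$$d(y_\lambda,\Phi(x))^2\le\|x-x_\lambda\|^2+\delta_\lambda\quad\text{for all }x\in H_1.\tag{5}$$
By (4), this says that for every $x$ there is $y\in\Phi(x)$ with $Q_\lambda(x,y)\ge0$. We use induction on the size of the support $S=\{i:\lambda_i>0\}$.

*Case 1: $q(z_i-z_j)=0$ for all $i,j\in S$.* This includes the case of a single index. For every $\mu\in\Delta_m$ supported in $S$ and every $j\in S$, identity (4) gives $q(z_j-z_\mu)=0$. Adding the points one at a time and using Lemma 2.3(b), we find that their convex hull lies in $G(\Phi)$. Hence $y_\lambda\in\Phi(x_\lambda)$, and (5) follows from (A).

*Case 2: after relabelling, $1,2\in S$ and $q(z_1-z_2)>0$.* Put $s=\lambda_1+\lambda_2$, $\theta=\lambda_1/s\in(0,1)$ and
$$\mu=(s,0,\lambda_3,\dots,\lambda_m),\qquad\nu=(0,s,\lambda_3,\dots,\lambda_m).$$
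Then $\lambda=\theta\mu+(1-\theta)\nu$, and (5) holds for $\mu$ and $\nu$ by induction. Write
$$z_\mu-z_\nu=s(z_1-z_2)=(a,b),$$
so that $\|b\|<\|a\|$. Fix $x\in H_1$. For $t\ge0$, define points $z^\pm(t)=(x^\pm(t),y^\pm(t))$ of $G(\Phi)$ by
$$\begin{aligned}x^+(t)&=x+(1-\theta)ta,&\qquad y^+(t)&=P_{\Phi(x^+(t))}\,y_\mu,\\ x^-(t)&=x-\theta ta,&\qquad y^-(t)&=P_{\Phi(x^-(t))}\,y_\nu.\end{aligned}$$
The induction hypothesis gives
$$Q_\mu(z^+(t))\ge0,\qquad Q_\nu(z^-(t))\ge0\quad\text{for all }t\ge0.\tag{6}$$

We look for $t$ with $q(z^+(t)-z^-(t))=0$. Let $e=a/\|a\|$. By (4) and (6), as $t\to\infty$,
$$\begin{aligned}\|y^+(t)-y_\mu\|&\le\big(\|x^+(t)-x_\mu\|^2+\delta_\mu\big)^{1/2}=(1-\theta)t\|a\|+\langle x-x_\mu,e\rangle+o(1),\\ \|y^-(t)-y_\nu\|&\le\big(\|x^-(t)-x_\nu\|^2+\delta_\nu\big)^{1/2}=\theta t\|a\|-\langle x-x_\nu,e\rangle+o(1).\end{aligned}$$
Since $\langle x_\mu-x_\nu,e\rangle=\|a\|$ and $y_\mu-y_\nu=b$, the triangle inequality yields
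$$\varphi(t):=\|y^+(t)-y^-(t)\|-t\|a\|\le\|b\|-\|a\|+o(1).$$
Thus $\varphi(t)<0$ for large $t$. Moreover, $\varphi(0)\ge0$, and $\varphi$ is continuous by Lemma 2.3(a). Fix $t\ge0$ with $\varphi(t)=0$, and write
$$z^\pm=z^\pm(t),\qquad\zeta=z^+-z^-=(ta,\eta).$$
Then $\|\eta\|=t\|a\|$, that is, $q(\zeta)=0$. By Lemma 2.3(b), the point $z=\theta z^++(1-\theta)z^-$ lies in $G(\Phi)$. Its first coordinate is $x$.

We have $z^+=z+(1-\theta)\zeta$ and $z^-=z-\theta\zeta$. Since $q(\zeta)=0$, identity (4) gives
$$Q_\mu(z^+)=Q_\mu(z)+2(1-\theta)[z-z_\mu,\zeta],\qquad Q_\nu(z^-)=Q_\nu(z)-2\theta[z-z_\nu,\zeta].$$
As $Q_\lambda=\theta Q_\mu+(1-\theta)Q_\nu$, it follows that
$$Q_\lambda(z)=\theta Q_\mu(z^+)+(1-\theta)Q_\nu(z^-)+2\theta(1-\theta)[z_\mu-z_\nu,\zeta].\tag{7}$$
Finally,
$$[z_\mu-z_\nu,\zeta]=t\|a\|^2-\langle b,\eta\rangle\ge t\|a\|(\|a\|-\|b\|)\ge0.$$
By (6) and (7), $Q_\lambda(z)\ge0$. This proves (5).

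We next remove the weights. Fix $x\in H_1$, and put
$$f_i(y)=\|y-y_i\|^2-\|x-x_i\|^2,\qquad\kappa=\min_{y\in\Phi(x)}\max_if_i(y).$$
The minimum is attained because $\max_if_i$ is convex, continuous and coercive. The convex set
$$\{\xi\in\mathbb R^m:\text{some }y\in\Phi(x)\text{ satisfies }f_i(y)\le\xi_i\text{ for all }i\}$$
does not meet $(-\infty,\kappa)^m$. By separation, there is $\lambda\in\Delta_m$ such that
$$-Q_\lambda(x,y)=\sum_i\lambda_if_i(y)\ge\kappa\quad\text{for all }y\in\Phi(x).$$
Hence $\kappa\le0$ by (5). In other words, some $y\in\Phi(x)$ satisfies $\|y-y_i\|\le\|x-x_i\|$ for all $i$.

Let $u$ be a nonexpansive selection on a set $D$, which we may assume to be nonempty, and let $x\notin D$. We have shown that the weakly compact sets
$$\{y\in\Phi(x):\|y-u(x')\|\le\|x-x'\|\},\qquad x'\in D,$$
have the finite intersection property. A common point extends $u$ to $D\cup\{x\}$. Zorn's lemma now gives (i). □

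**Remark 3.1** The passage from a weighted inequality to an extension, in the last two paragraphs, is classical; compare [3, 4]. The new step is (5). For constant $\Phi$, Theorem 3.1 reduces to the Kirszbraun–Valentine theorem.

We now turn to cutters.

**Theorem 3.2** *Let $D\subseteq H$, let $F\subseteq H$ be nonempty, closed and convex, and let $\rho>0$ and $L\ge\max\{1,\rho-1\}$. If $T:D\to H$ is $L$-Lipschitz and a $\rho$-relaxed cutter relative to $F$, then $T$ has an extension to $H$ with both properties. If $\rho=1$, the extension can be chosen with values in any given closed convex set $C\supseteq F\cup T(D)$.*

*Proof* Put
$$\phi_p(x,y)=\|x-y\|^2-\rho\langle x-y,x-p\rangle,\qquad\Psi(x)=\{y:\phi_p(x,y)\le0\text{ for all }p\in F\}.$$
The set $\Psi(x)$ is closed and convex, and it contains $x$. By Theorem 3.1, it suffices to verify (A) and (B) for $\Phi=L^{-1}\Psi$.

Let $y\in\Psi(x)$. Put $c=x-(x-y)/\rho$ and
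$$W=\{w\in H:\langle x-y,w-c\rangle\le0\}.$$
Then $F\subseteq W$ and $P_Wx=c$. By Lemma 2.1(a), the operator
$$R=(1-\rho)I+\rho P_W=\Big(1-\frac\rho2\Big)I+\frac\rho2(2P_W-I)$$
is a selection of $\Psi$ on $H$, with Lipschitz constant at most
$$\Big|1-\frac\rho2\Big|+\frac\rho2=\max\{1,\rho-1\}\le L.\tag{8}$$
Since $Rx=y$, condition (A) follows.

Along a line with direction $(a,b)$, the function $\phi_p$ is a polynomial of degree at most two. Its quadratic coefficient is
$$\|a-b\|^2-\rho\langle a-b,a\rangle=\Big\|b-\Big(1-\frac\rho2\Big)a\Big\|^2-\frac{\rho^2}4\|a\|^2.$$
By (8), this is nonnegative when $\|b\|=L\|a\|$. So each $\phi_p$ is convex along such lines, which gives (B).

For the last assertion, let $\rho=1$ and replace $\Psi(x)$ by $\Psi(x)\cap C$. This set contains $P_Fx$, and (B) persists because $C$ is convex. If $y\in\Psi(x)\cap C$, then $c=y$, and so $P_{W\cap C}\,x=y$. Since $P_{W\cap C}$ is a nonexpansive selection of $\Psi(\cdot)\cap C$, condition (A) holds as well. □

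The extension in Theorem 3.2 may have fixed points outside $F$, and (1) may fail for them. The next result shows that they can be avoided whenever some nonexpansive extension avoids them.

**Theorem 3.3** *Let $D\subseteq H$ and $T:D\to H$. Let $F$ and $C$ be nonempty closed convex sets with $F\cup T(D)\subseteq C$. The following statements are equivalent:*

(i) *$T$ extends to a nonexpansive cutter $\widetilde T:H\to C$ with $\operatorname{Fix}(\widetilde T)=F$;*

(ii) *$T$ is a cutter relative to $F$ and has a nonexpansive extension $N:H\to H$ with $\operatorname{Fix}(N)=F$.*

*Proof* Clearly (i) implies (ii). Assume (ii), and fix $p\in F$. If $x=P_CNx$, then Lemma 2.1(a) gives
$$\|x-p\|^2\le\|Nx-p\|^2-\|Nx-x\|^2\le\|x-p\|^2-\|Nx-x\|^2,$$
so $x\in F$. Replacing $N$ by $P_CN$, we may assume that $N(H)\subseteq C$.

By Theorem 3.2, $T$ has a nonexpansive extension $T_1:H\to C$ which is a cutter relative to $F$. Let $F_1=\operatorname{Fix}(T_1)$, and consider the nonexpansive operator $U=\frac12(T_1+N):H\to C$. It equals $T$ on $D$ and $\frac12(I+N)$ on $F_1$. Since $N$ satisfies (2) with $\rho=2$, the operator $\frac12(I+N)$ is a cutter relative to $F$. Hence so is the restriction of $U$ to $D\cup F_1$. By Theorem 3.2 again, this restriction has a nonexpansive extension $T_2:H\to C$ which is a cutter relative to $F$.

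Put $\widetilde T=\frac12(T_1+T_2)$. This is a nonexpansive extension of $T$ with values in $C$. It is a cutter relative to $F$, because the sets $\Psi(x)$ are convex. In particular, $F\subseteq\operatorname{Fix}(\widetilde T)$. Conversely, if $\widetilde Tx=x$, then
$$\|x-T_1x\|^2+\|x-T_2x\|^2\le2\langle x-\widetilde Tx,\,x-p\rangle=0.$$
Thus $x\in F_1$ and $x=T_2x=\frac12(x+Nx)$. Therefore $x\in F$. □

We can now answer the cutter extension problem.

**Theorem 3.4** *Let $D\subseteq H$ and $T:D\to H$.*

(a) *If $D$ is closed and convex and $T$ is a nonexpansive cutter, then $T$ extends to a nonexpansive cutter $\widetilde T:H\to\overline{\operatorname{conv}}\,T(D)$ with $\operatorname{Fix}(\widetilde T)=\operatorname{Fix}(T)$.*

(b) *Let $D$ be weakly compact, and let $F$ be nonempty, closed and convex. Then $T$ extends to a nonexpansive cutter on $H$ with fixed point set $F$ if and only if $T$ is nonexpansive, $T$ is a cutter relative to $F$, and $\operatorname{Fix}(T)\subseteq F$. In particular, every nonexpansive cutter on $D$ has such an extension with $F=\overline{\operatorname{conv}}\operatorname{Fix}(T)$.*

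*Proof* (a) Let $N=TP_D$ and $p\in\operatorname{Fix}(T)$. If $Nx=x$, then
$$\|x-p\|^2\le\|P_Dx-p\|^2\le\|x-p\|^2-\|x-P_Dx\|^2,$$
so $x\in D$. Hence $\operatorname{Fix}(N)=\operatorname{Fix}(T)$. This set is closed and convex because $N$ is nonexpansive, and Theorem 3.3 applies.

(b) Necessity is clear. The final assertion follows from the equivalence, because (2) is affine and continuous in $p$. For sufficiency, we construct the operator $N$ of Theorem 3.3 by a variant of the explicit formulas in [5, 6].

After a translation, we may assume that $0\in F$. Let
$$E=\{(x,Tx):x\in D\}\cup\{(p,p):p\in F\}.$$
By nonexpansiveness and (3), we have $q(z-z')\ge0$ for all $z,z'\in E$, and
$$q(x,y)\ge\|x-y\|^2\quad\text{for all }(x,y)\in E.\tag{9}$$
Let $\psi$ be the supremum of all continuous affine functions on $H\times H$ that are at most $q$ on $E$. Then $\psi$ is convex and lower semicontinuous, $\psi\ge0$, and $\psi(0,0)=0$. Hence the resolvent $J=(I+\frac12\partial\psi)^{-1}$ is everywhere defined and firmly nonexpansive [12]. Define $V,N:H\to H$ by
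$$J(2x,0)=(Vx,Nx).$$
Firm nonexpansiveness gives
$$\|Vx-Vx'\|^2+\|Nx-Nx'\|^2\le2\langle x-x',Vx-Vx'\rangle\le\|x-x'\|^2+\|Vx-Vx'\|^2,$$
so $N$ is nonexpansive.

Let $z_0=(x_0,y_0)\in E$. The affine function $z\mapsto2[z,z_0]-q(z_0)$ is at most $q$ on $E$ and equals $q$ at $z_0$. Since $\psi(z_0)\le q(z_0)$, we obtain $2(x_0,-y_0)\in\partial\psi(z_0)$, that is, $J(2x_0,0)=z_0$. Thus $N$ extends $T$ and fixes every point of $F$.

Conversely, let $Nu=u$, and put $v=Vu$. Then $2(2u-v,-u)\in\partial\psi(v,u)$, and the subgradient inequality gives
$$0=\psi(0,0)\ge\psi(v,u)+2\|u-v\|^2.$$
Hence $v=u$ and $\psi(u,u)=0$.

Suppose that $u\notin F$. Choose $w\in H$ and $c\in\mathbb R$ with $\sup_{p\in F}\langle w,p\rangle<c<\langle w,u\rangle$. The weakly compact set $D'=\{x\in D:\langle w,x\rangle\ge c\}$ contains no fixed point of $T$. By Lemma 2.2 applied to $N$, the function $\|x-Tx\|$ is bounded away from zero on $D'$. Since $D$ is bounded, (9) provides $\varepsilon>0$ such that
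$$\varepsilon(\langle w,x\rangle-c)\le\|x-y\|^2\le q(x,y)\quad\text{for all }(x,y)\in E.$$
Then $\psi(u,u)\ge\varepsilon(\langle w,u\rangle-c)>0$, a contradiction. Therefore $\operatorname{Fix}(N)=F$. □

Our next application concerns extensions that stay within a fixed distance of a given mapping $v:H_1\to H_2$. For $r>0$, put
$$\Phi_r(x)=\{y:\|y-v(x)\|\le r\},\qquad M(v)=\sup_{x,\ \xi\ne0}\frac{\|v(x+\xi)+v(x-\xi)-2v(x)\|}{\|\xi\|^2}.$$
If $v$ has a Lipschitz derivative, then $M(v)$ is at most the Lipschitz constant of that derivative.

**Theorem 3.5** *Let $v:H_1\to H_2$ and $r>0$.*

(a) *If $v$ is $k$-Lipschitz with $0\le k\le1$, and $rM(v)\le(1-k)^2$, then $\Phi_r$ has the extension property.*

(b) *If $\dim H_2\ge2$ and $\Phi_r$ has the extension property, then $v$ is nonexpansive and $rM(v)\le1$.*

*Proof* The Hausdorff distance between balls of equal radius is the distance between their centres. So (A) holds for $\Phi_r$ exactly when $v$ is nonexpansive.

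(a) Let $y^\pm\in\Phi_r(x\pm\xi)$ with $\|y^+-y^-\|=2\|\xi\|$, and put $e^\pm=y^\pm-v(x\pm\xi)$. Then $\|e^\pm\|\le r$ and $\|e^+-e^-\|\ge2(1-k)\|\xi\|$. By the parallelogram law,
$$\Big\|\frac{e^++e^-}2\Big\|\le\sqrt{r^2-(1-k)^2\|\xi\|^2}\le r-\frac{(1-k)^2}{2r}\|\xi\|^2.$$
Consequently,
$$\Big\|\frac{y^++y^-}2-v(x)\Big\|\le r-\frac{(1-k)^2}{2r}\|\xi\|^2+\frac{M(v)}2\|\xi\|^2\le r.$$
Thus (B) holds, and Theorem 3.1 applies.

(b) By (A), $v$ is nonexpansive. Let $x\in H_1$ and $0<\|\xi\|\le r$, and put
$$g=\frac{v(x+\xi)+v(x-\xi)}2-v(x),\qquad h=\frac{v(x+\xi)-v(x-\xi)}2.$$
Choose orthonormal vectors $e,e'$ with $g=\|g\|e$ and $\langle h,e'\rangle\ge0$. Since $\|h\|\le\|\xi\|\le\big\|h+\|\xi\|e'\big\|$, there is $s\in[0,\|\xi\|]$ with $\|h+se'\|=\|\xi\|$. The points
$$y^\pm=v(x\pm\xi)+\sqrt{r^2-s^2}\,e\pm se'\in\Phi_r(x\pm\xi)$$
satisfy $\|y^+-y^-\|=2\|\xi\|$. By (B), $\|g\|+\sqrt{r^2-s^2}\le r$. Hence
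$$\omega(\xi):=\sup_x\|v(x+\xi)+v(x-\xi)-2v(x)\|\le2\Big(r-\sqrt{r^2-\|\xi\|^2}\Big)\quad\text{if }\|\xi\|\le r.$$
The second difference with step $2\xi$ at $x$ is the sum of those with step $\xi$ at $x-\xi$, $x$ and $x+\xi$, with weights $1,2,1$. Therefore $\omega(2\xi)\le4\omega(\xi)$. For every $\xi$, we conclude that
$$\omega(\xi)\le\limsup_{j\to\infty}4^j\omega(2^{-j}\xi)\le\frac{\|\xi\|^2}r.\qquad\square$$

**Remark 3.2** Let $\dim H_2\ge2$. Requiring the extension property for all $r$ in Theorem 3.5 recovers Ciosmak's characterization [9] of affine nonexpansive mappings. A single radius admits many more mappings: if $v$ is a strict contraction, then some $\Phi_r$ has the extension property if and only if $M(v)<\infty$.

We close with three examples. The first two show that the restrictions on $L$ in Theorem 3.2 and on $D$ in Theorem 3.4 cannot be dropped.

**Example 3.1** Let $1<L<\rho-1$, and let $e_1,e_2\in H$ be orthonormal. On $D=\{0,e_1+se_2,e_1-se_2\}$, where $s>0$, define
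$$T0=0,\qquad T(e_1\pm se_2)=L(e_1\mp se_2).$$
Then $T$ is $L$-Lipschitz and $\operatorname{Fix}(T)=\{0\}$. Inequality (2) with $F=\{0\}$ reads
$$(L-1)(L-1+\rho)\le(1+L)(\rho-1-L)s^2,$$
which holds for large $s$. By Lemma 2.1(b), every $L$-Lipschitz extension maps $e_1$ to $Le_1$, and this violates (2). Thus, for $L>1$ and $\dim H\ge2$, the threshold $L\ge\rho-1$ is exact.

**Example 3.2** In $\mathbb R^2$, let $x_k=(k,1+k^{-2})$ for $k\in\mathbb Z\setminus\{0\}$. Let $D$ be the closed set consisting of these points, $(0,0)$ and $(0,3)$. Put
$$Tx_k=(k,1),\qquad T(0,0)=T(0,3)=(0,0).$$
Except at $(0,3)$, the operator $T$ agrees with the projection onto $\{(s,t):t\le1\}$. Also,
$$\|Tx_k-T(0,3)\|^2=k^2+1\le\|x_k-(0,3)\|^2.$$
Hence $T$ is a nonexpansive cutter with $\operatorname{Fix}(T)=\{(0,0)\}$.

If $y$ is the value at $(0,1)$ of a nonexpansive extension, then $\|y-(\pm k,1)\|^2\le k^2+k^{-4}$. Averaging over the two signs gives $\|y-(0,1)\|^2\le k^{-4}$ for all $k$. So $p=(0,1)$ is a fixed point of the extension, and (1) fails at $x=(0,3)$. No nonexpansive extension of $T$ to $\mathbb R^2$ is a cutter.

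**Example 3.3** Let $T:H\to H$ be a nonexpansive cutter, $p\in\operatorname{Fix}(T)$ and $x_{k+1}=Tx_k$. The numbers $\|x_k-x_{k+1}\|^2$ are nonincreasing, and by (3) their sum is at most $\|x_0-p\|^2$. This classical argument (see [13]) gives
$$\|x_n-Tx_n\|^2\le\frac{\|x_0-p\|^2}{n+1}.\tag{10}$$
For firmly nonexpansive operators on Euclidean spaces and $n\ge1$, Gu and Yang [14] showed that the right-hand side can be divided by $(1+1/n)^n$.

For nonexpansive cutters, (10) is exact whenever $\dim H\ge n+1$. Take orthonormal vectors $e_1,\dots,e_{n+1}$, and put $x_k=e_{k+1}+\dots+e_{n+1}$ for $0\le k\le n$ and $x_{n+1}=0$. Define $Tx_k=x_{k+1}$ for $k\le n$, and $T0=0$. Since
$$\|x_i-x_j\|^2=|i-j|,\qquad\langle x_k-x_{k+1},x_{k+1}\rangle=0,$$
these data satisfy the conditions of Theorem 3.4(b) with $F=\{0\}$. They therefore come from a nonexpansive cutter on $H$. For this operator, $\|x_0\|^2=n+1$ and $\|x_n-Tx_n\|=1$, so equality holds in (10).

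## References

1. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. *Fundam. Math.* **22**, 77-108 (1934)
2. Valentine, FA: A Lipschitz condition preserving extension for a vector function. *Am. J. Math.* **67**, 83-93 (1945)
3. Minty, GJ: On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. *Bull. Am. Math. Soc.* **76**, 334-339 (1970)
4. Gutev, V: Kirszbraun's intersection property and nonexpansive extensions. arXiv:2610.28862 (2026)
5. Bauschke, HH, Wang, X: Firmly nonexpansive and Kirszbraun-Valentine extensions: a constructive approach via monotone operator theory. arXiv:0807.1257 (2008)
6. Azagra, D, Le Gruyer, E, Mudarra, C: Kirszbraun's theorem via an explicit formula. arXiv:1810.10288 (2018)
7. Ryu, EK, Taylor, AB, Bergeling, C, Giselsson, P: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.* **30**, 2251-2271 (2020)
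8. Aoyama, K: A quasinonexpansive extension of a mapping with an attractive point in a Hilbert space. arXiv:2202.01419 (2022)
9. Ciosmak, KJ: Continuity of extensions of Lipschitz maps. *Isr. J. Math.* **245** (2021)
10. Fefferman, C, Shvartsman, P: Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* **28**, 1641-1705 (2018)
11. Ansari, QH, Rehan, A, Wen, C-F: Split hierarchical variational inequality problems and fixed point problems for nonexpansive mappings. *J. Inequal. Appl.* **2015** (2015)
12. Bauschke, HH, Combettes, PL: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer, Cham (2017)
13. Brézis, H, Lions, P-L: Produits infinis de résolvantes. *Isr. J. Math.* **29**, 329-345 (1978)
14. Gu, G, Yang, J: Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495 (2019)
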